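# Algebraic propagation of surrogate errors in Calderón's problem in dimension $d\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogates for the Dirichlet-to-Neumann map are usually built in order to be inverted. Calderón's problem is only logarithmically stable, so a bound on the forward error alone guarantees reconstruction accuracy $\varepsilon$ only if that error is exponentially small in a power of $1/\varepsilon$. We show that this loss can be avoided. We work in a ball of $\mathbb R^d$, $d\ge3$, with uniformly positive conductivities that equal one outside a fixed smaller ball and lie in a bounded subset of $H^s$, $s>2+d/2$. No smallness is assumed. We construct a neural operator of spectral rank $O(\varepsilon^{-d/s}|\log\varepsilon|^d)$ and depth $O(\varepsilon^{-1/s})$ whose forward error is only algebraically small. When its output and the data are compared through the scattering transform, the misfit is equivalent, up to $\varepsilon$, to the $L^2$ distance between conductivities. This holds for noise below $\exp(-C\varepsilon^{-1/s})$, which is optimal up to the constant $C$. A restarted ensemble Kalman iteration on the transformed data reaches accuracy $\varepsilon$ in a number of steps independent of $\varepsilon$. As a consequence, the inverse map is approximated by networks of algebraic size and logarithmic depth. For piecewise linear finite elements in three dimensions and exact data, the same misfit gives reconstruction error $O(h^{2s/(s+4)})$.

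## 1. Introduction

Neural operators are parametrized maps between function spaces. One of their main uses is to replace a PDE solver inside an inversion algorithm. In Calderón's problem, the solver evaluates the map from a conductivity $\gamma$ to its Dirichlet-to-Neumann map (DN map) $\Lambda_\gamma$. Kow, Aspri, Francini and Wang [KAFW] proved, for $d=2,3$ and under a smallness condition, that this map can be approximated with algebraic ranks and logarithmic depth. It therefore escapes the curse of parametric complexity [LS]. They used the surrogate in ensemble Kalman inversion (EnKI), and left open how its error affects the reconstruction.

The expected answer is discouraging. The inverse problem is logarithmically stable [Al], and no better [Ma]. On a ball of $H^s$, a forward error $\varepsilon_{\rm f}$ can move the reconstruction by $c|\log\varepsilon_{\rm f}|^{-s}$ (Proposition 10). To guarantee accuracy $\varepsilon$ from the forward error alone, one needs $\varepsilon_{\rm f}\le\exp(-c\varepsilon^{-1/s})$. Algebraic rank bounds for the forward problem then become exponential bounds for the inverse problem.

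We show that the curse need not return. The exponential instability comes from exponentially growing solutions. An approximation that changes the equation only over short distances remains accurate on these solutions, and a suitable data misfit takes advantage of this.

### 1.1. Related works

Error analyses of surrogate-based inversion usually pass through the size of the forward error. See [YZ] for Bayesian inversion and [GILW] for Landweber iteration with neural operators. For finite elements in Calderón's problem, Felisi and Rondi [FR] prove convergence for discontinuous conductivities when the mesh size is a power of the noise level. Ervedoza and de Gournay [EG] prove stability estimates, uniform in the mesh size, that compare two finite difference DN maps. Our estimates compare an approximate model with data from the continuum.

Neural operators for the inverse map are known to be universal [CMV, dHKLN]. The quantitative bound of [WLL] for logarithmically stable problems is exponential in a power of $1/\varepsilon$. The construction of [STW] is based on the inverse Born series, whose convergence requires small data.

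We use the exponentially growing solutions of Faddeev and of Sylvester and Uhlmann [SU]. We also use the boundary integral equation of Nachman [Na] and Novikov [No1], whose regularization is studied in [KR]. Novikov [No2] showed that the logarithmic rate improves with smoothness.

The closest work is that of Alberti and Santacesaria [AS1, AS2]. They write the scattering transform as the Fourier transform plus a contraction, and derive iterations for potentials in or near a finite-dimensional subspace. Their results include stability with respect to mismodelling of the potential. We borrow this contraction idea. The new point is that errors of the *forward solver* can pass through the transform without amplification.

### 1.2. Our results and contributions

Throughout, $d\ge3$ and $s>2+d/2$, and conductivities belong to the class $\mathcal S$ of Section 2. This is essentially the class of [KAFW] without the smallness condition. A large parameter $\tau$ sets the accuracy $\varepsilon\asymp\tau^{-s}$. The data $Y$ form a block of the DN matrix of an unknown $\gamma^\dagger\in\mathcal S$, with noise at most $e^{-C_*\tau}$. We write $\mathcal T$ for the scattering transform at frequencies $|\xi|\le\tau$, which is an explicit rational function of such a matrix.

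1. **Stability through a neural surrogate (Theorem 7).** There is a Picard-type neural operator $\mathcal G$ with bounded width per branch, rank $N\asymp(\tau\log\tau)^d$ and depth $O(\tau)$. Its forward error is of exact order $N^{-2(s-1)/d}$, exponentially larger than the noise. Nevertheless, for all $\gamma\in\mathcal S$,
$$\|\gamma-\gamma^\dagger\|_{L^2}+\tau^{-s}\asymp\|\mathcal T(\mathcal G(\gamma))-\mathcal T(Y)\|_{H^{-2}}+\tau^{-s}.$$

2. **Global convergence (Theorem 8).** Restarted EnKI on the transformed data reaches error $O(\tau^{-s})$ in $\lceil2s\rceil$ steps, from any initial conductivity in $\mathcal S$. At noise level $\delta$ this is the optimal rate $|\log\delta|^{-s}$, attained with a surrogate of size polylogarithmic in $1/\delta$.

3. **The inverse map (Theorem 9).** It is approximated to accuracy $\varepsilon$ by a network of depth $O(|\log\varepsilon|)$ with $O(\varepsilon^{-\kappa/s})$ parameters, where $\kappa$ depends only on $d$.

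4. **Finite elements (Theorem 11).** With the piecewise linear Galerkin solver in place of $\mathcal G$, minimizing the same misfit gives error $O(h^{4s/(2s+d+5)}+|\log\delta|^{-s})$.

The transform is part of the method. We prove nothing about EnKI or least squares on untransformed data, or about $d=2$. The networks are constructed explicitly in exact arithmetic, and we do not analyse training.

## 2. The Dirichlet-to-Neumann map

Let $B$ be the unit ball. Fix concentric balls $B'\Subset B''\Subset B$, let $\rho$ be the radius of $B''$, and take a real $\chi\in C_c^\infty(B'')$ equal to one on $B'$. For $0<m<1$ and $M>0$, set
$$\mathcal S=\{\gamma\in H^s(B):\ \gamma\ge m,\ \|\gamma-1\|_{H^s(B)}\le M,\ \gamma=1\text{ outside }B'\}.$$
Constants depend only on $d,s,m,M$ and these fixed choices. The parameter $\tau$ always exceeds a sufficiently large constant. Unlabelled norms are $L^2$ norms or $L^2$ operator norms.

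Put $\sigma=s-2>d/2$. We regard $B$ as a subset of the torus $(\mathbb R/2\pi\mathbb Z)^d$, with Sobolev norms $\|\cdot\|_r$ and Fourier coefficients $\hat f(\xi)=(2\pi)^{-d}\int fe^{-i\xi\cdot x}$. We use the standard product estimate
$$\|fg\|_r\le C\|f\|_\sigma\|g\|_r,\qquad |r|\le\sigma.\tag{2.1}$$
Let $V$ be the space of real trigonometric polynomials with frequencies $|\xi|\le\tau$, and let $P$ be the Fourier projection onto $V$.

The potentials $q_\gamma=\Delta\sqrt\gamma/\sqrt\gamma$, $\gamma\in\mathcal S$, are bounded in $H^\sigma$. The operator $-\Delta+q_\gamma$ has DN map $\Lambda_\gamma$. There is $\lambda\in(0,1/2)$ such that
$$\int_B|\nabla v|^2+q_\gamma v^2=\int_B\gamma|\nabla(v/\sqrt\gamma)|^2\ge2\lambda\int_B|\nabla v|^2,\qquad v\in H^1_0(B).$$
Let $\mathcal Q$ be the set of real $q$ supported in $\overline{B''}$ with $\|q\|_\sigma\le M_1$ and $\int|\nabla v|^2+qv^2\ge\lambda\int|\nabla v|^2$ on $H_0^1(B)$. Since $\|Pq_\gamma-q_\gamma\|_{L^\infty}\le C\tau^{d/2-\sigma}$, we can fix $M_1$ and $c_0>0$ so that
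$$q_\gamma\in\mathcal Q,\qquad\chi(Pq_\gamma+z)\in\mathcal Q\qquad(\gamma\in\mathcal S,\ z\in V,\ \|z\|_\sigma\le c_0).\tag{2.2}$$

For $q\in\mathcal Q$, let $y_q$ solve $(-\Delta+q)y_q=0$ with boundary value one. Then $y_{q_\gamma}=\sqrt\gamma$, and for $\gamma,\gamma'\in\mathcal S$,
$$\|y_q-\sqrt\gamma\|\le C\|q-q_\gamma\|_{-2},\qquad\|\gamma'-\gamma\|\asymp\|q_{\gamma'}-q_\gamma\|_{-2}.\tag{2.3}$$
Indeed, $(-\Delta+q)(y_q-\sqrt\gamma)=(q_\gamma-q)\sqrt\gamma$, and $\sqrt\gamma$ is bounded in $C^2$. Testing against the solution $v\in H^2\cap H_0^1$ of $(-\Delta+q)v=y_q-\sqrt\gamma$ gives the first estimate. Dividing the same identity by $\sqrt\gamma$, with $q=q_{\gamma'}$, gives the remaining inequality.

### 2.1. Low rank approximation

Let $(\Phi_n,\mu_n)$ be the Dirichlet eigenpairs of $-\Delta$ in $B$, and let $G=\sum_n\mu_n^{-1}\Phi_n\otimes\Phi_n$ be the Green operator. Let $H:L^2(\partial B)\to L^2(B)$ be harmonic extension. Let $\pi_L$ be the projection onto spherical harmonics of degree at most $L$.

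For $q\in\mathcal Q$ and a bounded operator $A$ on $L^2(B)$ with $I+Aq$ invertible, define
$$Q[A]=q(I+Aq)^{-1}=(I+qA)^{-1}q,\qquad T_q[A]=H^*Q[A]H.$$
By Green's formula, $T_q[G]$ is the difference of the DN maps of $-\Delta+q$ and $-\Delta$. In particular,
$$\tilde\Lambda_\gamma:=\Lambda_\gamma-\Lambda_1=T_{q_\gamma}[G].$$
The two expressions for $Q$ give
$$Q[A]-Q[A']=Q[A](A'-A)Q[A']=Q[A'](A'-A)Q[A].\tag{2.4}$$

**Lemma 1.** *There is $\theta\in(0,1)$ with the following property. Let $q\in\mathcal Q$, and let $A$ be diagonal in the basis $(\Phi_n)$ with $0\le A\le G$. Then $\|(I+Aq)^{-1}\|\le C$ and*
$$\|T_q[A]-\pi_LT_q[A]\pi_L\|\le C\rho^L.$$
*Moreover, the iteration*
$$u^{(0)}=v,\qquad u^{(\ell+1)}=(1-\theta)u^{(\ell)}+\theta\big(v-Aqu^{(\ell)}\big)\tag{2.5}$$
*satisfies $\|u^{(\ell)}-(I+Aq)^{-1}v\|\le C(1-\theta\lambda)^\ell\|v\|$.*

*Proof.* Since $\|\nabla A^{1/2}z\|\le\|z\|$, the operator $W=I+A^{1/2}qA^{1/2}$ satisfies $\lambda\le W\le\theta^{-1}$ for a suitable $\theta$. The first bound follows from
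$$(I+Aq)^{-1}=I-A^{1/2}W^{-1}A^{1/2}q.$$
Next, $Q[A]=1_{B''}Q[A]1_{B''}$, and expansion in solid harmonics gives $\|1_{B''}H(I-\pi_L)\|\le\rho^L$. This proves the second bound. Finally, $u^{(\ell)}=v+A^{1/2}z^{(\ell)}$, where $z^{(0)}=0$ and $z^{(\ell+1)}=(I-\theta W)z^{(\ell)}-\theta A^{1/2}qv$. This recursion contracts by the factor $1-\theta\lambda$. ∎

### 2.2. Change of Green's function

For each $\xi\in\mathbb Z^d$ with $|\xi|\le\tau$, choose orthonormal vectors $\omega,\omega'$ perpendicular to $\xi$. This is possible because $d\ge3$. Put
$$\zeta=\tau\omega+i\Big(-\frac\xi2+\sqrt{\tau^2-|\xi|^2/4}\;\omega'\Big),\qquad\zeta'=-i\xi-\zeta.$$
Both $e^{\zeta\cdot x}$ and $e^{\zeta'\cdot x}$ are harmonic.

Let $G_\zeta(x)=e^{\zeta\cdot x}g_\zeta(x)$ be Faddeev's fundamental solution of $-\Delta$. We use the same letters for the convolution operators. Let $S_\zeta$ be the single layer operator on $\partial B$ with kernel $G_\zeta(x-y)$. We need two classical facts, proved in Appendix A.

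* **(F1)** On $L^2$ of any fixed ball, $\|g_\zeta\|\le C/\tau$. On $L^2(B)$, the operator $g_\zeta$ agrees with a Fourier multiplier $a_\xi$ on the torus, with $|a_\xi|\le C/\tau$.
* **(F2)** $\|S_\zeta\|\le e^{C\tau}$, and $G_\zeta=G+HS_\zeta H^*$ on $L^2(B)$.

Let $Y$ be an operator on $L^2(\partial B)$ for which every $I+S_\zeta Y$ is invertible. Its scattering transform is
$$t_Y(\xi)=(2\pi)^{-d}\int_{\partial B}e^{\zeta'\cdot x}\,Y(I+S_\zeta Y)^{-1}e^{\zeta\cdot x},\qquad\mathcal T(Y)=\operatorname{Re}\sum_{|\xi|\le\tau}t_Y(\xi)e^{i\xi\cdot x}\in V.\tag{2.6}$$

An error $D$ in the Green operator will be measured by
$$[D]_\tau=\sup_{|\omega|=1}\big\|e^{-\tau\omega\cdot x}D\,1_{B''}e^{\tau\omega\cdot x}\big\|.$$
For errors of range $1/\tau$, the weights cost only a constant. The next lemma shows that this is the norm seen by the transform.

**Lemma 2.** *Let $q\in\mathcal Q$ and $A=G-D$, where $I+Aq$ is invertible and $[D]_\tau\le1/\tau$. Put $T=T_q[A]$ and $D_\zeta=e^{-\zeta\cdot x}De^{\zeta\cdot x}$. Then*
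$$t_T(\xi)=(2\pi)^{-d}\int_Be^{-i\xi\cdot x}\,q\,\big(I+(g_\zeta-D_\zeta)q\big)^{-1}1\,dx.\tag{2.7}$$
*In particular, $|t_T(\xi)-t_{T_q[G]}(\xi)|\le C[D]_\tau$.*

*There is also a constant $C_*$ such that $\|Y-T\|\le2e^{-C_*\tau}$ implies*
$$\|(I+S_\zeta Y)^{-1}\|\le e^{C\tau},\qquad|t_Y(\xi)-t_T(\xi)|\le e^{-\tau}.$$

*Proof.* Write $S=S_\zeta$, and put $A'=A+HSH^*=G_\zeta-D$. We have
$$I+A'q=e^{\zeta\cdot x}\big(I+(g_\zeta-D_\zeta)q\big)e^{-\zeta\cdot x},\qquad\|(g_\zeta-D_\zeta)q\|\le C/\tau.$$
Thus $T'=T_q[A']$ is defined, and $\|T'\|\le Ce^{2\tau}$. By (2.4), $T-T'=TST'=T'ST$. Hence
$$(I+ST)^{-1}=I-ST',\qquad(I+TS)^{-1}=I-T'S,\qquad T(I+ST)^{-1}=T'.$$
The last identity gives (2.7), because $H$ reproduces the two exponentials. The resolvent identity then gives the bound by $C[D]_\tau$.

Both inverses above have norm at most $e^{C\tau}$. For large $C_*$, a Neumann series gives the bound for $(I+SY)^{-1}$. The last assertion follows from
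$$Y(I+SY)^{-1}-T'=(I+TS)^{-1}(Y-T)(I+SY)^{-1}.\qquad∎$$

### 2.3. Iterative solutions

We now expand (2.7) in a Picard series. Let $a=(a_\xi)_{|\xi|\le\tau}$ be any family of Fourier multipliers bounded by $C_0/\tau$, with $C_0$ fixed. Define
$$\mathcal N_a(q)=\operatorname{Re}\sum_{|\xi|\le\tau}e^{i\xi\cdot x}\sum_{n\ge1}(-1)^n\big[(q\,a_\xi)^nq\big]^\wedge(\xi).$$

**Lemma 3.** *On the ball $\|q\|_\sigma\le M_1$, the map $\mathcal N_a$ is smooth with values in $H^\sigma$, and its second derivative is bounded by $C$. On this ball,*
$$\|\mathcal N_a(q)\|_\sigma\le C/\tau,\qquad\|\mathcal N_a'(q)e\|_r\le C\tau^{-1}\|e\|_r\quad(|r|\le\sigma),\tag{2.8}$$
$$\|\mathcal N_a(q)-\mathcal N_a(q')\|_{-2}\le C\tau^{-1/2}\big(\|q-q'\|_{-2}+\tau^{-s}\big).\tag{2.9}$$
*If a second such family satisfies $|a_\xi(\eta)-\tilde a_\xi(\eta)|\le C\tau^{-s}\langle\eta\rangle^\sigma$, then*
$$\|\mathcal N_a(q)-\mathcal N_{\tilde a}(q)\|_0\le C\tau^{-s}.\tag{2.10}$$

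*Proof.* Let $f^\#$ be the function with Fourier coefficients $|\hat f|$. It has the same Sobolev norms as $f$. The $\xi$-th coefficient of $f_0a_\xi(f_1a_\xi(\cdots f_n))$ is bounded in modulus by the $\xi$-th coefficient of
$$(C_0/\tau)^nf_0^\#\cdots f_n^\#.$$
This function does not depend on $\xi$. By (2.1), the $n$-th term of $\mathcal N_a$ therefore comes from a multilinear map into $H^r$ of norm at most $(C/\tau)^n$, where any one argument is measured in $H^r$ and the others in $H^\sigma$. Summation gives (2.8) and the claims on derivatives.

Since $\sigma>3/2$, we may use (2.8) with $r=-3/2$. Splitting frequencies at $\tau$ gives
$$\|q-q'\|_{-3/2}\le C\tau^{1/2}\big(\|q-q'\|_{-2}+\tau^{-s}\big),$$
and (2.9) follows.

For (2.10), replace the multipliers one at a time. At order $n$ this produces $n$ terms, majorized coefficientwise by
$$C(C_0/\tau)^{n-1}\tau^{-s}(q^\#)^i\langle\nabla\rangle^\sigma(q^\#)^{n+1-i},\qquad1\le i\le n.$$
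By (2.1), their $L^2$ norms sum to at most $C\tau^{-s}$. ∎

### 2.4. A local approximation of the Green operator

We need a finite rank approximation of $G$ whose error is small in the weighted norm. We obtain one by replacing the sharp spectral cutoff of [KAFW] with a filter. The construction combines products of sinc functions, as in [In], with finite speed of propagation, as in [CGT].

**Proposition 4.** *There are $K\asymp\tau\log\tau$ and $\varphi:\mathbb R\to[0,1]$, equal to one on $[-K,K]$ and zero outside $[-3K,3K]$, with the following property. Put*
$$G_N=\sum_{n\le N}\frac{\varphi(\sqrt{\mu_n})}{\mu_n}\,\Phi_n\otimes\Phi_n,\qquad N=\#\{n:\mu_n\le9K^2\}\asymp K^d,\qquad D=G-G_N.$$
*Let $\zeta\cdot\zeta=0$ and $|\operatorname{Re}\zeta|=\tau$. On functions supported in $\overline{B''}$, the operator $D_\zeta$ is the sum of an operator of norm at most $Ce^{-\tau}$ and a Fourier multiplier $b_\zeta$ with*
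$$|b_\zeta(\eta)|\le C\tau^{-2}\min\{1,\langle\eta\rangle/\tau\}^\sigma.\tag{2.11}$$
*In particular, $[D]_\tau\le C\tau^{-2}$.*

*Proof.* **The filter.** Let $t_0=(1-\rho)/2$, $\alpha=\lceil10/t_0\rceil$ and $j_1=\lceil\log_2\tau\rceil$. For each $0\le j\le j_1$, take $\alpha2^j$ copies of the uniform probability measure on $[-2^{1-j}\tau,2^{1-j}\tau]$. Let $\nu$ be the convolution of all these measures. It is supported in $[-K,K]$, where $K=2\alpha\tau(j_1+1)$. Its characteristic function is
$$\hat\nu(t)=\prod_{j=0}^{j_1}\Big(\frac{\sin(2^{1-j}\tau t)}{2^{1-j}\tau t}\Big)^{\alpha2^j}.$$
If $2^j\le\tau|t|\le2^{j+1}$, the $j$-th factor has modulus at most $2^{-\alpha\tau|t|/2}$. For $|t|\ge2$ we use the last factor. This gives
$$|\hat\nu(t)|\le Ce^{-\alpha\tau|t|/3}\quad(|t|\le2),\qquad|\hat\nu(t)|\le|t|^{-\alpha\tau}\quad(|t|\ge2).$$

Set $\varphi=1_{[-2K,2K]}*\nu$. The estimate $N\asymp K^d$ is Weyl's law. We have $\varphi(z)=\int_{\mathbb R}\psi(t)\cos(tz)\,dt$, where $\psi(t)=\hat\nu(t)\sin(2Kt)/(\pi t)$. Since $\varphi(0)=1$ and
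$$\frac{1-\cos(uz)}{z^2}=\int_0^u(u-t)\cos(tz)\,dt,$$
we obtain
$$k(z):=\frac{1-\varphi(z)}{z^2}=\int_0^\infty w(t)\cos(tz)\,dt,\qquad w(t)=2\int_t^\infty(u-t)\psi(u)\,du.$$
Here $|w(t)|\le\int_t^\infty|\hat\nu|$. With $j_0=\lceil2\sigma\rceil$, it follows that
$$\int_0^{t_0}|w(t)|e^{\tau t}dt\le C\tau^{-2},\qquad\int_{t_0}^\infty(1+t)^{j_0}|w(t)|\,dt\le Ce^{-3\tau}.\tag{2.12}$$

**Long times.** By the spectral theorem, $D=\int_0^\infty w(t)\cos(t\sqrt{-\Delta})\,dt$, with the Dirichlet Laplacian. The part $t>t_0$ has norm at most $Ce^{-3\tau}$. Conjugation by $e^{\zeta\cdot x}$ costs at most $e^{2\tau}$.

**Short times.** For $t\le t_0$, a wave starting in $\overline{B''}$ does not reach $\partial B$, so it coincides with the free wave. This part of $D$ is therefore convolution with a distribution supported in $|x|\le t_0$. Its symbol is $k_0(\sqrt{\eta\cdot\eta})$, where
$$k_0(z)=\int_0^{t_0}w(t)\cos(tz)\,dt$$
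is even and entire. After conjugation the symbol becomes
$$b_\zeta(\eta)=k_0(z),\qquad z^2=(\eta-i\zeta)\cdot(\eta-i\zeta)=|\eta|^2-2i\zeta\cdot\eta.$$
The convolution is supported in $B$, so it may equally be computed on the torus.

For a complex vector $u$, the equation $z^2=u\cdot u$ implies $2(\operatorname{Im}z)^2=|z^2|-\operatorname{Re}z^2\le2|\operatorname{Im}u|^2$. Thus $|\operatorname{Im}z|\le\tau$. By (2.12), $|k_0|\le C\tau^{-2}$ on this strip, which proves (2.11) for $|\eta|\ge\tau/4$.

The function $k$ vanishes near zero. Hence, by (2.12), the Taylor coefficients of $k_0$ of order below $j_0$ are $O(e^{-3\tau})$. Subtract the Taylor polynomial and apply Schwarz's lemma to get
$$|k_0(z)|\le C\tau^{-2}(|z|/\tau)^{j_0}+Ce^{-2\tau},\qquad|z|\le\tau.$$
For $|\eta|\le\tau/4$ we have $|z|^2\le4\tau|\eta|\le\tau^2$, and (2.11) follows. ∎

## 3. Neural operators and parametric complexity

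Fix $L=\lceil C_1\tau\rceil$ and write $\pi=\pi_L$. Let $\phi_1,\dots,\phi_J$ be a real orthonormal basis of spherical harmonics for the range of $\pi$, with $\phi_1$ constant. Then $J\asymp\tau^{d-1}$. Put $v_j=H\phi_j$. We identify $J\times J$ matrices with operators satisfying $Y=\pi Y\pi$.

**Definition 5 (Neural operator).** For $q\in\mathcal Q$, define the matrix $\mathcal G(q)$ as follows.

1. **(Lifting)** The $j$-th branch starts with the channels $(u_j^{(0)},v_j,q)$, where $u_j^{(0)}=v_j$.
2. **(Hidden layers)** For $0\le\ell<L$, it keeps $v_j$ and $q$, and computes
$$u_j^{(\ell+1)}=(1-\theta)u_j^{(\ell)}+\theta v_j-\theta\sum_{n\le N}\frac{\varphi(\sqrt{\mu_n})}{\mu_n}\big\langle qu_j^{(\ell)},\Phi_n\big\rangle\Phi_n.$$
3. **(Projection)** The output is $\langle\mathcal G(q)\phi_j,\phi_k\rangle=\int_Bq\,u_j^{(L)}v_k$.

We write $\mathcal G(\gamma)=\mathcal G(q_\gamma)$. The constant branch also provides the function $\hat y(q)=u_1^{(L)}/v_1$.

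By Lemma 1, we may choose $C_1$ so that, for all $q\in\mathcal Q$,
$$\|\mathcal G(q)-T_q[G_N]\|+\|T_q[G]-\pi T_q[G]\pi\|+\|\hat y(q)-(I+G_Nq)^{-1}1\|\le e^{-C_*\tau}.\tag{3.1}$$

**Remark 6.** The activation $\mathrm{ReQU}(t)=t_+^2$ represents products and the identity exactly, with four neurons each [LTY]. Step 2 is therefore realized by $2L+O(1)$ layers of the form used in [KAFW], with bounded width and with weights shared by all branches. As there, $q_\gamma$ is the product of the lifted inputs $\gamma^{-1/2}$ and $\Delta\gamma^{1/2}$. We have added the relaxation and the filter, and simplified the projection. We also run $O(\tau)$ steps, because stopping the iteration is a nonlocal error.

The data are a real $J\times J$ matrix $Y$ such that, for some $\gamma^\dagger\in\mathcal S$,
$$\|Y-\pi\tilde\Lambda_{\gamma^\dagger}\pi\|\le e^{-C_*\tau}.\tag{3.2}$$
Write $q^\dagger=q_{\gamma^\dagger}$. The following is our main result.

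**Theorem 7 (Propagation of the surrogate error).** *Let $d\ge3$ and $s>2+d/2$, and let $\tau$ be sufficiently large. The operator $\mathcal G$ has ranks $N\asymp(\tau\log\tau)^d$ and $J\asymp\tau^{d-1}$, and depth $O(\tau)$. It has the following properties.*

*(i) Its forward error is algebraic:*
$$\sup_{\gamma\in\mathcal S}\|\mathcal G(\gamma)-\tilde\Lambda_\gamma\|\asymp N^{-2(s-1)/d}.$$

*(ii) If $Y$ satisfies (3.2) and $q\in\mathcal Q$, then $\mathcal T(\mathcal G(q))-\mathcal T(Y)=P(q-q^\dagger)+R(q)$, where*
$$\|R(q)\|_\sigma\le C/\tau,\qquad\|R(q)\|_{-2}\le C\tau^{-1/2}\|q-q^\dagger\|_{-2}+C\tau^{-s}.$$

*(iii) If $Y$ satisfies (3.2) and $\gamma\in\mathcal S$, then*
$$\|\gamma-\gamma^\dagger\|+\tau^{-s}\asymp\|\mathcal T(\mathcal G(\gamma))-\mathcal T(Y)\|_{-2}+\tau^{-s}.\tag{3.3}$$
*In particular, any $\hat\gamma\in\mathcal S$ that minimizes this misfit over $\mathcal S$ to within $\tau^{-s}$ satisfies $\|\hat\gamma-\gamma^\dagger\|\le C\tau^{-s}$.*

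*Proof.* (i) Let $D=G-G_N$, so that $0\le D\le K^{-2}$. Two applications of (2.4) give
$$Q[G_N]-Q[G]=Q[G]\big(D+DQ[G_N]D\big)Q[G].$$
For real $f$, put $u=(I+Gq)^{-1}Hf$. Since $\|Q[G_N]\|\le C$,
$$\big\langle(T_q[G_N]-T_q[G])f,f\big\rangle=(1+O(K^{-2}))\,\|D^{1/2}qu\|^2.\tag{3.4}$$
Interior regularity for $\Delta u=qu$, together with (2.1), gives $\|qu\|_\sigma\le C\|f\|$. As $qu$ is supported in $\overline{B''}$, this implies $\sum_n\mu_n^\sigma|\langle qu,\Phi_n\rangle|^2\le C\|f\|^2$. The eigenvalues of $D$ are at most $\mu_n^{-1}$, and they vanish for $\mu_n\le K^2$. Thus
$$\|D^{1/2}qu\|\le CK^{1-s}\|f\|,\qquad\|Dqu\|\le CK^{-s}\|f\|.\tag{3.5}$$
The operator in (3.4) is symmetric, so (3.1) and (3.5) give the upper bound.

For the lower bound, place $N+1$ disjoint translates of a smooth bump, rescaled to diameter $cN^{-1/d}$, in $B'$. Some nonzero linear combination $v$ is orthogonal to $\Phi_1,\dots,\Phi_N$. By scaling and interpolation, $\|v\|_{H^s}\le CN^{(s-1)/d}\|\nabla v\|$. Normalize $\|v\|_{H^s}$ to a small constant, so that $\gamma=(1+v)^2\in\mathcal S$. For $f=1$ we have $q_\gamma u=\Delta v$, and
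$$\|D^{1/2}\Delta v\|^2=\|\nabla v\|^2\ge cN^{-2(s-1)/d}.$$
Now use (3.4) and (3.1).

(ii) Let $a$ be the family in (F1), and put $\tilde a_\xi=a_\xi-b_\zeta$. Apply Lemma 2 with $A=G$ and with $A=G_N$, using (3.1), (3.2) and Proposition 4. Expanding (2.7) gives
$$\begin{aligned}\mathcal T(Y)&=Pq^\dagger+\mathcal N_a(q^\dagger)+O(e^{-\tau/2}),\\ \mathcal T(\mathcal G(q))&=Pq+\mathcal N_{\tilde a}(q)+O(e^{-\tau/2}).\end{aligned}\tag{3.6}$$
The remainders are measured in $H^\sigma$. They consist of $O(\tau^d)$ Fourier coefficients of size $O(e^{-\tau})$.

The bound for $\|R\|_\sigma$ follows from (2.8). By (2.11), the families $a$ and $\tilde a$ satisfy the hypothesis of (2.10). The bound for $\|R\|_{-2}$ then follows from (2.9) and (2.10).

(iii) We have $\|(I-P)(q_\gamma-q^\dagger)\|_{-2}\le C\tau^{-s}$. Hence (ii) gives (3.3) with $\|q_\gamma-q^\dagger\|_{-2}$ in place of $\|\gamma-\gamma^\dagger\|$, and (2.3) converts one into the other. Taking $\gamma=\gamma^\dagger$ shows that the infimum of the misfit is $O(\tau^{-s})$, which proves the last assertion. ∎

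## 4. Application to the inverse problem

### 4.1. Ensemble Kalman inversion

We parametrize the potential as $\chi p$ with $p\in V$, and use the forward model
$$F(p)=\mathcal T(\mathcal G(\chi p))+p-P(\chi p).$$
The added linear term controls the part of $p$ that the cutoff removes.

**Algorithm.** Start from $p_0=Pq_{\gamma_0}$ for any $\gamma_0\in\mathcal S$. For instance, $p_0=0$ is allowed. Iterate
$$p_{n+1}=p_n+\mathcal K_n\big(\mathcal T(Y)-\bar F_n\big)\tag{4.1}$$
in either of two ways.

* **(a) Fixed gain.** Take $\mathcal K_n=I$ and $\bar F_n=F(p_n)$.
* **(b) Restarted EnKI.** Use the ensemble $p_n\pm\varrho e_i$, where $(e_i)$ is an $L^2$-orthonormal basis of $V$ and $\varrho=e^{-\tau/4}$. Let $\bar F_n$ be the ensemble mean of $F$. Form $\mathcal K_n=C^{pF}(C^{FF})^{-1}$ from the empirical covariances.

Variant (b) is the update of the ensemble mean in [ILS] with zero noise covariance, with the ensemble reset before each step. In both cases the output is
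$$\hat\gamma_n=\min\{\hat y(\chi p_n)^2,M_2\},\qquad M_2=\sup_{\gamma\in\mathcal S}\|\gamma\|_{L^\infty}.$$

**Theorem 8.** *Under the assumptions of Theorem 7 and (3.2), both iterations are well defined, and*
$$\|\hat\gamma_n-\gamma^\dagger\|\le C\tau^{-s}\qquad\text{for all }n\ge2s.$$
*For a small noise level $\delta$, the choice $\tau=|\log\delta|/C_*$ gives error $O(|\log\delta|^{-s})$.*

*Proof.* Suppose that $p_n$ lies within $H^\sigma$-distance $c_0/2$ of $Pq_\gamma$ for some $\gamma\in\mathcal S$, as $p_0$ does. By (2.2), $F$ is defined at $p_n$ and at all ensemble members. We claim that, on $V$,
$$\|\mathcal K_n-I\|_{H^r\to H^r}\le C/\tau\quad(|r|\le\sigma),\qquad\|\bar F_n-F(p_n)\|_\sigma\le e^{-\tau/4}.\tag{4.2}$$

Only (b) needs proof. By (3.6), $F(p)=p+\mathcal N_{\tilde a}(\chi p)+O(\varrho^2)$. Put $\mathcal A=I+\mathcal N_{\tilde a}'(\chi p_n)\chi$. By (2.8), $\mathcal A=I+O(1/\tau)$ in each of the norms in (4.2). These norms are equivalent on $V$ up to powers of $\tau$, and $\dim V\le C\tau^d$. Taylor's formula gives
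$$F(p_n\pm\varrho e_i)=F(p_n)\pm\varrho\mathcal Ae_i+O(\varrho^2\tau^C).$$
Hence $\bar F_n=F(p_n)+O(\varrho^2\tau^C)$, and
$$C^{pF}=\frac{\varrho^2}{\dim V}\big(\mathcal A^T+O(\varrho\tau^C)\big),\qquad C^{FF}=\frac{\varrho^2}{\dim V}\big(\mathcal A\mathcal A^T+O(\varrho\tau^C)\big).$$
So $\mathcal K_n=\mathcal A^{-1}+O(\varrho\tau^C)$, which proves (4.2). On $V$ we have $\|z\|_{-3/2}\le C\tau^{1/2}\|z\|_{-2}$. Therefore also $\|\mathcal K_n-I\|_{H^{-2}\to H^{-2}}\le C\tau^{-1/2}$.

Put $z_n=p_n-Pq^\dagger$. By Theorem 7(ii), $F(p_n)-\mathcal T(Y)=z_n+R(\chi p_n)$. Thus
$$z_{n+1}=(I-\mathcal K_n)z_n-\mathcal K_nR(\chi p_n)+O(e^{-\tau/4}).$$
We have $\|z_n\|_\sigma\le C$ and $\chi p_n-q^\dagger=\chi z_n+\chi(P-I)q^\dagger$. It follows that
$$\|z_{n+1}\|_\sigma\le C/\tau\le c_0/2,\qquad\|z_{n+1}\|_{-2}\le C\tau^{-1/2}\|z_n\|_{-2}+C\tau^{-s}.$$
The first inequality closes the induction. The second shows that $q=\chi p_n$ satisfies $\|q-q^\dagger\|_{-2}\le C\tau^{-s}$ for $n\ge2s$.

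Finally, $(I+G_Nq)^{-1}1-y_q=(I+G_Nq)^{-1}Dqy_q$. By (3.5) and (3.1), $\|\hat y(q)-y_q\|\le C\tau^{-s}$. Now use (2.3) and the Lipschitz continuity of $t\mapsto\min\{t^2,M_2\}$. ∎

### 4.2. A neural operator for the inverse map

**Theorem 9.** *Let $d\ge3$ and $s>2+d/2$. There is $\kappa=\kappa(d)$ such that, for every $\varepsilon\in(0,1/2)$, there is a ReQU network $(c_1,\dots,c_N):\mathbb R^{J\times J}\to\mathbb R^N$ with*
$$J\le C\varepsilon^{-(d-1)/s},\qquad\text{depth}\le C|\log\varepsilon|,\qquad\text{at most }C\varepsilon^{-\kappa/s}\text{ parameters},$$
*and with the following property. If $\gamma^\dagger\in\mathcal S$ and $\|Y-\pi\tilde\Lambda_{\gamma^\dagger}\pi\|\le\exp(-C\varepsilon^{-1/s})$, then*
$$\Big\|\min\Big\{\Big(1+\sum_{n\le N}c_n(Y)\Phi_n\Big)^2,M_2\Big\}-\gamma^\dagger\Big\|\le\varepsilon.$$

*Proof.* Take $\tau=C\varepsilon^{-1/s}$ and unroll $\lceil2s\rceil$ steps of variant (a).

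In Definition 5, $u_j^{(\ell)}-v_j$ lies in the span of $\Phi_1,\dots,\Phi_N$. For $q=\chi p$, its coefficients obey an affine recursion whose entries are affine in $p$. In homogeneous coordinates, $L$ steps amount to a matrix power. Repeated squaring therefore computes $\mathcal G(\chi p)$ and the coefficients of $\hat y(\chi p)-1$ exactly, in depth $O(\log\tau)$.

To evaluate $\mathcal T$ at a matrix $Z$, we solve $O(\tau^d)$ complex linear systems of size $J$, with matrices $I+\pi S_\zeta\pi Z$. Their inverses are $\pi(I+S_\zeta Z)^{-1}\pi$. For $Z=Y$ or $Z=\mathcal G(\chi p_n)$, the matrices and their inverses have norm at most $e^{C\tau}$, by Lemma 2. Lemma 12 in Appendix B, with $\Theta=C\tau$, thus evaluates $\mathcal T(Z)$ to $H^\sigma$-accuracy $e^{-\tau}$ in depth $O(\log\tau)$.

These errors enter (4.1) in the same way as the error allowed in (4.2), so the proof of Theorem 8 still applies. Each of the boundedly many stages has size $O(\tau^\kappa)$, with $\kappa$ depending only on $d$. ∎

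### 4.3. Limits imposed by the instability

The following is a variant of Mandache's example [Ma].

**Proposition 10.** *For each $n\ge3$ there are $\gamma_\pm\in\mathcal S$ with*
$$\|\gamma_+-\gamma_-\|\ge cn^{-s},\qquad\|\tilde\Lambda_{\gamma_+}-\tilde\Lambda_{\gamma_-}\|\le C\rho^{n/2},$$
*whose DN matrices agree on all harmonics of degree below $n/2$.*

*Proof.* Let $\vartheta$ be the polar angle in the $(x_1,x_2)$-plane. Take a nonzero $\chi_1\in C_c^\infty(B')$, independent of $\vartheta$ and vanishing near $x_1=x_2=0$. Set $\gamma_\pm=1\pm cn^{-s}\chi_1\cos n\vartheta$, with $c$ small.

On harmonics of degree below $n/2$, rotation through the angle $t$ has eigenvalues $e^{ikt}$ with $|k|<n/2$. For $t=2\pi/n$, distinct $k$ give distinct eigenvalues. The DN block of $\gamma_+$ commutes with this rotation, and hence with all rotations of that plane. Rotation through $\pi/n$ carries $\gamma_+$ to $\gamma_-$, so the two blocks agree. Lemma 1 bounds the remainder. ∎

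Thus no method has worst-case error $o(|\log\delta|^{-s})$ on $\mathcal S$. A method that reads only the leading $J\times J$ block needs $J\ge c\varepsilon^{-(d-1)/s}$. The noise level and the boundary rank in Theorems 7–9 therefore have optimal order.

The same example gives the claim made in the introduction. The surrogate $\gamma\mapsto\tilde\Lambda_\gamma+\tilde\Lambda_{\gamma_+}-\tilde\Lambda_{\gamma_-}$ has forward error at most $C\rho^{n/2}$. Yet its value at $\gamma_-$ equals the exact data of $\gamma_+$. So (3.3) cannot be deduced from the forward accuracy in Theorem 7(i).

## 5. Finite element surrogates

We now show that a standard solver has the same property. Take a shape-regular, quasi-uniform triangulation of $\mathbb R^d$ with mesh size $h$. Let $V_h$ consist of the restrictions to $B$ of the continuous piecewise affine functions. In this section, constants may also depend on the mesh regularity, functions are complex, and pairings are bilinear.

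Let $\mathcal C_\gamma^h$ be the graph of the Galerkin Neumann-to-Dirichlet map, with exact integration. It consists of the pairs $(f,g)\in H^{1/2}(\partial B)\times H^{-1/2}(\partial B)$ such that $f=u|_{\partial B}$ for some $u\in V_h$ with
$$\int_B\gamma\nabla u\cdot\nabla v=\langle g,v\rangle\qquad(v\in V_h).$$
Definition (2.6) extends to such graphs. One finds the pair $(f,g)$ in the graph that satisfies
$$f+S_\zeta\varsigma=e^{\zeta\cdot x},\qquad\varsigma:=g-\Lambda_1f,\tag{5.1}$$
and sets $t(\xi)=(2\pi)^{-d}\langle\varsigma,e^{\zeta'\cdot x}\rangle$. When $\varsigma=Yf$, this is (2.6).

**Theorem 11.** *Let $d\ge3$, $s>2+d/2$ and $\gamma\in\mathcal S$. If $\tau$ is sufficiently large and $h\tau^2$ is sufficiently small, then (5.1) has a unique solution in $\mathcal C_\gamma^h$, and*
$$|t_{\mathcal C_\gamma^h}(\xi)-t_{\tilde\Lambda_\gamma}(\xi)|\le Ch^2\tau^4\qquad(|\xi|\le\tau).\tag{5.2}$$
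*If $h\le\tau^{-(2s+d+5)/4}$ and $Y$ satisfies (3.2), then Theorem 7(iii) holds with $\mathcal C_\gamma^h$ in place of $\mathcal G(\gamma)$.*

*In particular, for small $h$ and small noise level $\delta$, take $\tau=\min\{h^{-4/(2s+d+5)},|\log\delta|/C_*\}$. Every minimizer of this misfit over $\mathcal S$, to within $\tau^{-s}$, satisfies*
$$\|\hat\gamma-\gamma^\dagger\|\le C\big(h^{4s/(2s+d+5)}+|\log\delta|^{-s}\big).$$

*Proof.* We use Schatz's duality argument [Sc] with exponential weights. Extend $\gamma$ by one, put $q=q_\gamma$, and write
$$\|v\|_{\pm,\Omega}=\|e^{\pm\tau\omega\cdot x}v\|_{L^2(\Omega)},\qquad|v|_\pm=\|\nabla v\|_{\pm,B}+\tau\|v\|_{\pm,B}.$$
The weights vary by a bounded factor over distances $O(1/\tau)$. Local interpolation estimates [SZ] therefore give
$$\inf_{v_h\in V_h}|v-v_h|_\pm\le Ch\|\nabla^2v\|_{\pm,2B}.\tag{5.3}$$
If $(-\Delta+q)Z=\phi$ in $3B$, interior estimates on balls of radius $1/\tau$ give
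$$\|\nabla^2(Z/\sqrt\gamma)\|_{\pm,2B}\le C\big(\tau^2\|Z\|_{\pm,3B}+\|\phi\|_{\pm,3B}\big).\tag{5.4}$$

The graph $\mathcal C_\gamma^h$ is parametrized by a mean-zero $g$ and the mean $c$ of $f$. In these variables, the left side of (5.1) is a compact perturbation of $(g,c)\mapsto S_0g+c$, where $S_0$ is the Newtonian single layer operator. The latter map is an isomorphism onto $H^{1/2}(\partial B)$. So uniqueness implies existence. To treat uniqueness and (5.2) together, consider a solution of (5.1) with right side $\iota e^{\zeta\cdot x}$, where $\iota\in\{0,1\}$.

**Step 1: the error equation.** The function $U_0=\iota e^{\zeta\cdot x}-G_\zeta*(\varsigma\,dS)$ is harmonic off $\partial B$ and has trace $f$. By the jump relation, its exterior normal derivative is $\Lambda_1f+\varsigma=g$. Set $U=u$ in $B$ and $U=U_0$ outside. Then $U\in H^1_{\rm loc}(\mathbb R^d)$, and $r=-\nabla\cdot\gamma\nabla U$ is given by
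$$\langle r,v\rangle=\int_B\gamma\nabla u\cdot\nabla v-\langle g,v\rangle.$$
This depends only on $v|_B$, and it vanishes when $v|_B\in V_h$.

Let $\Psi$ solve $\Psi=e^{\zeta\cdot x}-G_\zeta(q\Psi)$. Put $\psi=\Psi/\sqrt\gamma$, which solves the conductivity equation, and set
$$E=U-\iota\psi,\qquad X=\|\nabla E\|_{-,2B}.$$
Then $r=-\nabla\cdot\gamma\nabla E$. Extend a test function from $B$ by reflection in the sphere, and cut it off at distance $1/\tau$. This gives
$$|\langle r,v\rangle|\le CX\inf_{v_h\in V_h}|v-v_h|_+.\tag{5.5}$$

The function $\sqrt\gamma\,U-U_0$ has compact support. It is therefore the convolution of $G_\zeta$ with its negative Laplacian, which is $r/\sqrt\gamma-q\sqrt\gamma\,U+\varsigma\,dS$. This distribution also annihilates the harmonic function $e^{\zeta'\cdot x}$. With $r_1=r/\sqrt\gamma-q\sqrt\gamma\,E$, these two facts and (2.7) yield
$$\sqrt\gamma\,E=G_\zeta*r_1,\qquad\langle r_1,e^{\zeta'\cdot x}\rangle=(2\pi)^d\,\iota\,t_{\tilde\Lambda_\gamma}(\xi)-\langle\varsigma,e^{\zeta'\cdot x}\rangle.\tag{5.6}$$

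**Step 2: duality.** Let $G_\zeta^t$ be the transpose of $G_\zeta$. Given $Z_0\in H^2_{\rm loc}$, (F1) provides a solution of $Z+G_\zeta^t(qZ)=Z_0$ with $\|Z\|_{+,3B}\le C\|Z_0\|_{+,3B}$. By (5.6), $r/\sqrt\gamma=r_1+qG_\zeta r_1$. Hence
$$\langle r_1,Z_0\rangle=\langle r,Z/\sqrt\gamma\rangle.\tag{5.7}$$
Take $Z_0=G_\zeta^t\phi$ with $\phi\in L^2(3B)$. The left side of (5.7) is $\int\sqrt\gamma\,E\phi$. Also, $(-\Delta+q)Z=\phi$ and $\|Z\|_{+,3B}\le C\tau^{-1}\|\phi\|_{+,3B}$. Estimates (5.3)–(5.5) now give
$$\|E\|_{-,3B}\le Ch\tau X.\tag{5.8}$$
In particular, $|E|_-\le CX$.

**Step 3: energy.** By (F1), (5.3) and (5.4), there is $\psi_h\in V_h$ with $|\psi-\psi_h|_-\le Ch\tau^2$. Put $E_h=u-\iota\psi_h\in V_h$ and $w=e^{-2\tau\omega\cdot x}$. Let $v_h$ be the nodal interpolant of $w\overline{E_h}$.

On a simplex containing a point $x\in B$, the function $E_h$ is affine. The second derivatives of $w\overline{E_h}$ on that whole simplex are therefore bounded by
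$$C\tau\,w(x)\big(\tau|E_h(x)|+|\nabla E_h(x)|\big).$$
This pointwise bound also holds on simplices cut by $\partial B$. It gives $|w\overline{E_h}-v_h|_+\le Ch\tau|E_h|_-$, and so
$$|w\overline E-v_h|_+\le Ch\tau X+C\iota h\tau^2.$$

Take $\chi_2\in C_c^\infty(3B)$, real and equal to one on $2B$, and test $r=-\nabla\cdot\gamma\nabla E$ with $\chi_2^2w\overline E$. Young's inequality, (5.5) and (5.8) give
$$X^2\le C\tau^2\|E\|_{-,3B}^2+C|\langle r,w\overline E\rangle|\le C(h^2\tau^4+h\tau)X^2+C\iota h\tau^2X.$$
For small $h\tau^2$, we conclude that $X\le C\iota h\tau^2$. If $\iota=0$, then $U=0$ in $3B$ by (5.8), so $f=g=0$. This proves unique solvability.

**Step 4: conclusion.** Let $\iota=1$, and take $Z_0=e^{\zeta'\cdot x}$ in (5.7). By (5.3)–(5.5),
$$|\langle r_1,e^{\zeta'\cdot x}\rangle|\le CXh\tau^2\le Ch^2\tau^4.$$
Together with (5.6), this proves (5.2).

Since $\sum_{|\xi|\le\tau}\langle\xi\rangle^{-4}\le C\tau^{d-3}$, we obtain
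$$\|\mathcal T(\mathcal C_\gamma^h)-\mathcal T(\tilde\Lambda_\gamma)\|_{-2}\le Ch^2\tau^{(d+5)/2}.$$
The condition $h\le\tau^{-(2s+d+5)/4}$ makes $h\tau^2$ small and makes the right side $O(\tau^{-s})$. By (3.6) and (2.10), $\mathcal T(\mathcal G(\gamma))$ is also within $C\tau^{-s}$ of $\mathcal T(\tilde\Lambda_\gamma)=Pq+\mathcal N_a(q)$. The remaining assertions follow from (3.3). ∎

## Appendix A. Faddeev's Green function

Write $\zeta=\tau\omega+i\beta$, so that $|\beta|=\tau$ and $\beta\perp\omega$. The distribution $g_\zeta$ is the inverse Fourier transform of $1/p_\zeta$, where
$$p_\zeta(\eta)=|\eta|^2-2i\zeta\cdot\eta=|\eta+\beta|^2-\tau^2-2i\tau\,\omega\cdot\eta.$$
The zero set $\Sigma$ of $p_\zeta$ is a sphere of radius $\tau$ and codimension two, and $|p_\zeta|\ge c\tau\operatorname{dist}(\cdot,\Sigma)$. Hence the integral of $1/|p_\zeta|$ over any unit ball is at most $C/\tau$.

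It follows that, for each fixed $\chi_0\in C_c^\infty(\mathbb R^d)$, the Fourier transform of $\chi_0g_\zeta$ is bounded by $C/\tau$. This proves the first part of (F1). For the second part, take $\chi_0$ supported in $3B$ and equal to one near $\overline{2B}$, and periodize $\chi_0g_\zeta$, as in [Va].

The difference between $G_\zeta$ and the Newtonian kernel is harmonic in $\mathbb R^d$. It therefore equals its convolution with a smooth radial bump $\phi$ of mass one. For $|x|\le2$,
$$|G_\zeta*\phi(x)|\le Ce^{2\tau}\int\frac{|(e^{-\zeta\cdot y}\phi)^\wedge(\eta)|}{|p_\zeta(\eta)|}\,d\eta\le e^{C\tau}.$$
So the harmonic difference is bounded by $e^{C\tau}$ on $2B$, and $\|S_\zeta\|\le e^{C\tau}$.

Finally, let $v\in C_c^\infty(B)$ and $|x|>1$. Since $G_\zeta(x-\cdot)$ is harmonic in $B$,
$$G_\zeta v(x)=\int_{\partial B}G_\zeta(x-y)(H^*v)(y)\,dS(y).$$
Letting $x$ tend to $\partial B$, we see that the harmonic function $G_\zeta v-Gv$ has trace $S_\zeta H^*v$. Density gives (F2).

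## Appendix B. Linear systems and ReQU networks

**Lemma 12.** *For $n,\Theta\ge2$ there is a ReQU network of depth $O(\log(n\Theta))$, with $(n\Theta)^{O(1)}$ parameters, that has the following property. Given a real $n\times n$ matrix $A$ and a vector $b$ with $\|A\|,\|A^{-1}\|,|b|\le e^\Theta$, it returns $A^{-1}b$ with error at most $e^{-\Theta}$. The implied constants are absolute.*

*Proof.* One hidden layer can multiply matrices or truncated power series. We first follow Csanky's method [Cs].

Put $W=A^TA$, and compute $W,\dots,W^n$ by doubling. The coefficients of
$$\det(I+tW)=\sum_{j=0}^ne_jt^j\equiv\exp\Big(\sum_{j=1}^n\frac{(-1)^{j-1}}{j}\operatorname{tr}(W^j)\,t^j\Big)\pmod{t^{n+1}}$$
are obtained by computing the powers of the inner series, again by doubling. By the Cayley–Hamilton theorem,
$$e_nA^{-1}b=\sum_{j=0}^{n-1}(-1)^je_{n-1-j}W^jA^Tb.\tag{B.1}$$
All of this is exact and takes depth $O(\log n)$.

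It remains to divide by $e_n\in[2^{-k},2^k]$, where $k=\lceil3n\Theta\rceil$. The function
$$\mathrm{st}(t)=2\big[t_+^2-2(t-\tfrac12)_+^2+(t-1)_+^2\big]$$
increases from zero to one on $[0,1]$ and is constant on either side. One hidden layer computes
$$r_0=\frac12\Big(2^k-\sum_{i=-k}^{k-1}2^{-i-1}\,\mathrm{st}(2^{-i}e_n-1)\Big).$$
If $2^i\le e_n\le2^{i+1}$, then $2^{-i-2}\le r_0\le2^{-i-1}$. Thus $1/4\le e_nr_0\le1$.

Newton's iteration $r_{j+1}=r_j(2-e_nr_j)$ squares the error $1-e_nr_j$. After $O(\log\Theta)$ steps, that error is below $e^{-3\Theta}$. Multiplying (B.1) by $r_j$ proves the lemma, since $|A^{-1}b|\le e^{2\Theta}$. ∎

Complex systems are treated as real systems of twice the size.
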